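\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem*{assumption*}{Assumption}
\newtheorem*{definition*}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\ii}{{i^\circ}}
\newcommand{\jj}{{j^\circ}}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1. #2}\par\nopagebreak}

\begin{document}
\title{A Matching Condition for Efficient Social Learning from Reviews}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Myopic consumers buy a product of unknown quality and write public reviews for the benefit of their successors. Whatever a review omits is lost. We determine when some reviewing norm is efficient in the patient limit, for finitely many quality levels with linearly independent payoff distributions. This is so if and only if the bad qualities can be matched, in the sense of Hall's theorem, to good qualities against which a single experience can be arbitrarily strong evidence. A bottleneck matching problem gives the optimal regret up to a constant factor and an additive logarithm. Under monotone likelihood ratios, ratings that increase with the experience are limited by the two qualities adjacent to the price, and can be polynomially worse than the optimum. If a moment condition also holds, a cheap talk equilibrium does as well as the best such ratings, up to a constant factor. With two qualities, commitment then improves regret by at most a constant factor.
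\end{abstract}

\section{Introduction}

Reviews are produced only while people keep buying, and people keep buying only while the reviews are good enough. Is there a way of writing reviews under which good products survive and bad products disappear?

Smirnov and Starkov (2025) introduce a model in which this question takes a new form. Consumers are selfish when they buy and altruistic when they review. A reviewer may conceal a disappointing experience to keep experimentation going, as a recommender platform would. The platform, however, remembers what it conceals and can act on it later. A sequence of reviewers cannot do so, because the next reviewer knows only what the next buyer knows. Working with two quality levels, Smirnov and Starkov study the form of reviews in this environment and find that they must be noisy. They do not determine how close to efficiency reviews can come. For reviewers who cannot commit, they give necessary conditions on infinite-horizon equilibria and leave open whether any equilibrium performs well.

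This paper addresses both questions and allows any finite number of quality levels. Performance is measured by regret, the discounted welfare lost relative to knowing the quality. We write $T=1/(1-\beta)$ for the effective horizon and call learning efficient if regret is $o(T)$. A platform with private memory has regret $O(\ln T)$.

The obstacle for reviewers is that evidence against buying cannot be accumulated. The last buyer was willing to buy, so the decision to abandon the product must be justified by her experience alone. Society can still accumulate evidence about \emph{which} good quality the product has, if it is good. It can thereby choose the alternative against which the last experience will be weighed. But each good quality can sustain only a limited amount of experimentation, determined by its prior probability and its surplus. Bad qualities compete for this capacity, and the design problem becomes a matching problem.

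Theorem \ref{thm:main} makes this precise when the payoff distributions are linearly independent. Give quality $\theta$ the \emph{stake} $p_1(\theta)|\theta-c|$, where $p_1$ is the prior and $c$ the price. Link a bad quality to a good one if a single experience can favor the former by an arbitrarily large likelihood ratio. An efficient norm exists if and only if the stake of every set of bad qualities is at most the stake of the good qualities linked to it. The theorem also gives the rate. Each pair of qualities has a cost, defined by a one-period testing problem. Optimal regret is the cost of the worst pair in the best matching, up to a constant factor and an additive $O(\ln T)$.

The norm that attains this rate begins with reviews that need not say whether the experience was good or bad. This feature can be essential. Under the monotone likelihood ratio property (MLRP), Theorem \ref{thm:monotone} shows that the best norm in which ratings increase with the experience has regret of the order of the cost of one particular pair, the two qualities adjacent to the price. In our leading example, such norms have regret of order $T^{9/10}$ at best, while the optimum is of order $T^{1/10}$.

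Theorem \ref{thm:cheap} removes commitment. Under MLRP, a stationary cheap talk equilibrium comes within a logarithmic factor of the best monotone norm. It is efficient under the assumptions of Smirnov and Starkov. Under an additional moment condition, another equilibrium comes within a constant factor. With two qualities, the noise forced by cheap talk then has no effect on the order of the best attainable regret.

Section \ref{sec:lit} discusses earlier work and Section \ref{sec:model} sets up the model. Section \ref{sec:ex} explains the mechanism with three qualities, and Section \ref{sec:general} states the general results under commitment. Section \ref{sec:ct} treats cheap talk, and Section \ref{sec:con} concludes. The Appendix contains the proofs.

\section{Literature Review}\label{sec:lit}

The model, including the absence of private memory, is due to Smirnov and Starkov (2025). Our proofs do not rely on their characterization of optimal reviews. B\'enabou and Vellodi (2025) study the same conflict between selfish buying and prosocial reporting when reports are verifiable.

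In the literature on incentivized exploration, a planner privately stores outcomes and issues recommendations (Kremer, Mansour, and Perry, 2014; Mansour, Slivkins, and Syrgkanis, 2015; Che and H\"orner, 2018). Immorlica et al.\ (2018) and Koh and Li (2026) consider restricted forms of disclosure, but withheld evidence remains available for later release. Banihashem et al.\ (2023) establish learning failures when all outcomes are public. Our reviewers may garble each outcome freely, but only at the moment it occurs.

Unbounded likelihood ratios have been central to observational learning since Smith and S{\o}rensen (2000). They play a related role in learning with finite memory (Hellman and Cover, 1970), and their tails govern the speed of learning (Rosenberg and Vieille, 2019; Brandl, Huang, and Jain, 2026). With many states, the closest results are the excludability condition of Kartik et al.\ (2024) and the escapability conditions of Chen (2026). We borrow their notion of distinguishability. Their conditions do not involve the prior, and Chen shows that a single indistinguishable pair of states with different optimal actions produces herding at every full-support prior. In our model, well-designed reviews can circumvent such a pair, and the matching condition identifies the priors at which they can.

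Several tools come from elsewhere. Splitting a prior into beliefs supported on pairs of states is familiar from static persuasion (Kamenica and Gentzkow, 2011; Kolotilin, Corrao, and Wolitzky, 2025). Here no one knows the state, so the split must be produced gradually from noisy experiences without ever deterring a buyer. We use the supply and demand version of Hall's (1935) theorem due to Gale (1957). Our cheap talk equilibria build on the principle that an optimal strategy profile in a team problem is an equilibrium (Radner, 1962; McLennan, 1998). Buyers are not members of the team, so the work lies in finding a team problem whose solution they obey. We use waiting periods for this purpose, in a role somewhat like that of burned money in Austen-Smith and Banks (2000).

\section{The Model}\label{sec:model}

\subsection{Primitives}

Time is $t=1,2,\ldots$ and the discount factor is $\beta\in[1/2,1)$, so that $T=1/(1-\beta)\geq2$.

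\paragraph{Product.} Quality $\theta$ belongs to a finite set $\Theta\subset\mathbb R$, and the price is $c\notin\Theta$. The sets of bad qualities $B=\{\theta<c\}$ and good qualities $G=\{\theta>c\}$ are nonempty. We use $i$ for elements of $B$ and $j$ for elements of $G$. The prior $p_1$ has full support and mean at least $c$.

\paragraph{Consumers.} Consumer $C_t$ reads all earlier reviews and forms the public belief $p_t$. She buys if and only if expected quality is at least $c$. If she buys, she privately observes her experience $v_t$ and receives $v_t-c$. Otherwise she receives zero. Given $\theta$, experiences are independent with distribution $F_\theta$ and mean $\theta$. Each $F_\theta$ has a positive density $f_\theta$ on a common open interval $\mathcal V$, outside which it has no mass.

\paragraph{Reviews.} A buyer publishes a message $m_t\in\mathbb R$. A consumer who does not buy publishes nothing, and then no later consumer buys either. The total number of purchases is $\tau\in\{1,2,\ldots,\infty\}$.

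\medskip
Each result states which of the following assumptions it uses.

\begin{assumption*}[Independence]
The densities $f_\theta$, $\theta\in\Theta$, are linearly independent in $L^1(\mathcal V)$.
\end{assumption*}
\begin{assumption*}[MLRP]
If $\theta'>\theta$, then $f_{\theta'}/f_\theta$ is strictly increasing.
\end{assumption*}
\begin{assumption*}[Moments]
For some $s>0$, $\int f_\theta^{1+s}f_{\theta'}^{-s}\,dv<\infty$ for all $\theta,\theta'$.
\end{assumption*}

Independence is automatic with two qualities. All three assumptions hold for normal distributions with a common variance, and for the gamma densities $f_\theta(v)=v^{\theta-1}e^{-v}/\Gamma(\theta)$ with $\theta>0$.

\subsection{Stakes, Tests, Norms}

The \emph{stake} of $\theta$ at time $t$ is $w_t(\theta)=p_t(\theta)|\theta-c|$. For a vector $w$ of stakes, let $w(S)=\sum_{\theta\in S}w(\theta)$, and call $z=w(G)/w(B)$ its \emph{odds}. Consumer $C_t$ buys exactly when the odds of $w_t$ are at least one.

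A \emph{test} is a measurable function $\varphi:\mathcal V\to[0,1]$, interpreted as the probability of sending a given message. We write
\[
F_\theta(\varphi)=\int\varphi\,dF_\theta,\qquad w^\varphi(\theta)=w(\theta)F_\theta(\varphi).
\]
The set of vectors $(F_\theta(\varphi))_{\theta\in\Theta}$ is compact, by weak-$*$ compactness of the set of tests.

A \emph{norm} specifies a distribution of $m_t$ for every review history and every experience $v_t$. It is \emph{monotone} if, after every history, $m_t$ is a nonrandom and nondecreasing function of $v_t$. Examples are truthful reviews, star ratings with history-dependent cutoffs, and the pooling of moderate experiences described by Smirnov and Starkov.

\subsection{Regret and Equilibrium Definitions}

The regret of a norm is the discounted welfare under known quality minus the discounted welfare under the norm:
\begin{equation}\label{eq:regret}
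\Reg=T\sum_{i\in B}w_1(i)\,\E_i[1-\beta^\tau]+T\sum_{j\in G}w_1(j)\,\E_j[\beta^\tau].
\end{equation}
Let $R(T)$ be its infimum over all norms and $R^{\rm mon}(T)$ its infimum over monotone norms. Thus $R(T)$ is the best that altruistic reviewers can do with commitment. Uninformative reviews give regret $Tw_1(B)$. We say that \emph{efficient learning is possible} if $R(T)/T\to0$ as $T\to\infty$.

Constants may depend on $p_1$, $c$ and the distributions, but never on $T$. The notation $X\asymp Y$ means that $X/Y$ lies between two positive constants.

\begin{definition*}
A \emph{cheap talk equilibrium} is a norm and a system of public beliefs such that:
\begin{itemize}
\item beliefs follow Bayes' rule whenever possible, and consumers buy according to those beliefs;
\item after every history and experience, each message that the reviewer sends maximizes the expected discounted utility of her successors, given her own information.
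\end{itemize}
It is \emph{stationary} if reviews and belief updates depend on the history only through the public belief.
\end{definition*}

In our equilibria, an unused message is read as one of the messages in use.

\section{Three-Quality Model with Commitment}\label{sec:ex}

This section is informal. Its conclusions follow from the theorems of Section \ref{sec:general}. Let $\Theta=\{L,M,H\}$ with $L<c<M<H$.

\subsection{Removing a Bad Product}

Suppose first that the public belief is concentrated on a bad quality $i$ and a good quality $j$, with equal stakes. Suppose also that reviewers stop the market according to a test $\varphi$. A bad product then survives for $1/F_i(\varphi)$ periods on average. For each unit of bad stake, every such period costs one mistaken purchase. It also exposes at least one unit of good stake to the test, since otherwise no one would buy. That exposure costs $(T-1)F_j(\varphi)$. This suggests defining the \emph{cost of the pair} $(i,j)$ as
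\begin{equation}\label{eq:index}
\rho_{ij}(T)=\min_{\varphi:\,F_i(\varphi)>0}\frac{1+(T-1)F_j(\varphi)}{F_i(\varphi)}.
\end{equation}
The minimum is attained, and $1\leq\rho_{ij}\leq T$. For gamma experiences, $\rho_{ij}\asymp T^{i/j}$. It is therefore much cheaper to test $L$ against $H$ than against $M$.

\subsection{Choosing the Alternative}

Now let all three qualities be possible, with $w_1(H)\geq w_1(L)$. Under Independence there is a test with
\[
F_L(\varphi)=F_H(\varphi)\neq F_M(\varphi).
\]
One may think of a review that says whether the experience was moderate or extreme, without saying in which direction. Such reviews leave $w_t(H)/w_t(L)$ unchanged, so consumers keep buying. After $O(\ln T)$ of them, society knows with high confidence whether $\theta=M$. If so, everyone buys from then on. If not, what remains is the cheap problem of testing $L$ against $H$.

If instead $w_1(H)<w_1(L)$, the prospect of $H$ cannot sustain all the necessary purchases. Part of the stake of $L$ must then be tested against $M$, at the higher cost.

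For example, take gamma experiences with $(L,M,H)=(9,10,90)$ and $c=9.5$. Optimal regret is of order $T^{1/10}$ if $p_1(H)\geq p_1(L)/161$, and of order $T^{9/10}$ otherwise. The best monotone norm has regret of order $T^{9/10}$ in both cases.

\section{General Model with Commitment}\label{sec:general}

A \emph{cover} is a nonnegative matrix $\pi=(\pi_{ij})$ on $B\times G$ such that
\[
\sum_j\pi_{ij}=w_1(i)\quad\text{for all }i,\qquad \sum_i\pi_{ij}\leq w_1(j)\quad\text{for all }j.
\]
It assigns to each unit of bad stake its own unit of good stake. Covers exist because $w_1(G)\geq w_1(B)$. Define the \emph{bottleneck cost}
\[
\rho^*(T)=\min_{\text{covers }\pi}\ \max\{\rho_{ij}(T):\pi_{ij}>0\}.
\]
Say that $i$ is \emph{distinguishable} from $j$ if $\operatorname{ess\,inf}f_j/f_i=0$.

\begin{theorem}\label{thm:main}
Assume Independence.
\begin{enumerate}
\item There are constants $K_1,K_2>0$ such that, for all $T\geq2$,
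\[
K_1\rho^*(T)\leq R(T)\leq K_2\big(\rho^*(T)+\ln T\big).
\]
\item Efficient learning is possible if and only if, for every $S\subseteq B$,
\begin{equation}\label{eq:hall}
w_1(S)\leq w_1\big(\{j\in G:\text{some }i\in S\text{ is distinguishable from }j\}\big).
\end{equation}
If this condition fails, then $R(T)\asymp T$.
\end{enumerate}
The lower bound and the necessity of \eqref{eq:hall} hold without Independence. The constant $K_1$ depends only on the initial stakes.
\end{theorem}

The norm behind the upper bound has two phases. The first sorts the prior into the pairs of an optimal cover, using $O(\ln T)$ binary reviews. The second tests the two qualities in the selected pair against each other. The lower bound shows that no other use of public messages improves on the bottleneck cost by more than a constant factor. Its proof tracks the bad stake for which no cheap cover is available. Public information cannot reduce this shortfall on average, and reducing it by stopping the market is costly.

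The restriction \eqref{eq:hall} is due to the lack of memory. Under Independence, a planner who privately observes the experiences has regret $O(\ln T)$ whether or not \eqref{eq:hall} holds (Lemma \ref{lem:memory}). Independence cannot simply be dropped from the sufficiency claim, as an example at the end of Appendix \ref{app:monotone} shows.

We next ask what conventional ratings can achieve. Let $\ii=\max B$ and $\jj=\min G$ be the qualities adjacent to the price, and put $\bar\rho(T)=\rho_{\ii\jj}(T)$.

\begin{theorem}\label{thm:monotone}
Under MLRP, $R^{\rm mon}(T)\asymp\bar\rho(T)$.
\end{theorem}

Monotone ratings gain at most a constant factor from the possibility that the product is outstanding. A bad product tends to receive low ratings, and these discredit outstanding qualities faster than they discredit $\jj$. The belief that sustains purchases therefore keeps substantial weight on the good quality that is hardest to rule out.

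For standard distributions the rates are explicit.

\begin{corollary}\label{cor:rates}
\begin{enumerate}
\item For gamma experiences, $R(T)\asymp T^\gamma$ and $R^{\rm mon}(T)\asymp T^{\ii/\jj}$, where
\[
\gamma=\min_{\text{covers }\pi}\max\{i/j:\pi_{ij}>0\}.
\]
\item For normal experiences with variance $\sigma^2$,
\[
\frac{R(T)}{T}=\exp\Big(-\frac{\Delta+o(1)}{\sigma}\sqrt{2\ln T}\Big),\qquad
\Delta=\max_{\text{covers }\pi}\min\{j-i:\pi_{ij}>0\}.
\]
The same formula holds for $R^{\rm mon}$ with $\jj-\ii$ in place of $\Delta$.
\end{enumerate}
\end{corollary}

With normal experiences, efficient learning is always possible but very slow. The best norm has regret $T^{1-o(1)}$, compared with $O(\ln T)$ for a planner with memory.

\section{Cheap Talk Model}\label{sec:ct}

Without commitment, a reviewer wants to overstate her experience whenever doing so induces useful experimentation. Smirnov and Starkov show that this incentive forces pooling and that the noise can spread to all reviews. We show that the best equilibrium nevertheless performs about as well as the best monotone norm under commitment.

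\begin{theorem}\label{thm:cheap}
Assume MLRP.
\begin{enumerate}
\item For every $T\geq2$ there is a stationary cheap talk equilibrium, using only the messages ``stop'' and ``continue'', with
\[
\Reg\leq3\,w_1(G)\,\bar\rho(T)\ln\frac{eT}{\bar\rho(T)}.
\]
This bound is $o(T)$ if $\ii$ is distinguishable from $\jj$.
\item If Moments also holds, there is a constant $K$ such that for every $T\geq2$ some cheap talk equilibrium, not necessarily stationary, has $\Reg\leq K\bar\rho(T)$.
\end{enumerate}
\end{theorem}

Both equilibria solve a team problem that ignores the incentives of buyers. In part 1, each reviewer may only veto the product. The absence of a veto is good news, and optimal vetoes are bad enough news to be obeyed. The weakness of this equilibrium is that the odds keep rising, so that ever more good stake is exposed for each unit of bad stake removed.

In part 2 reviewers may also issue informative reports that do not stop the market. If reports were free, the team could use them to push the odds below one. We therefore require each report to be preceded by a spell of uninformative reviews, of length proportional to $\bar\rho$. The team then reports only at high odds, and at high odds a message capable of deterring the next buyer is too rare to be worth the wait.

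\begin{corollary}\label{cor:commit}
Assume MLRP and Moments. Suppose that $w_1(\ii)>w_1(G\setminus\{\jj\})$, as is always the case with two qualities. Then there are cheap talk equilibria with $\Reg\asymp R(T)$.
\end{corollary}

\section{Conclusion}\label{sec:con}

When reviewers have no private memory, a product can be abandoned only on the strength of one experience. The role of earlier reviews is to prepare a public belief at which one experience can be decisive. With finitely many qualities and linearly independent payoff distributions, a matching condition tells us when this is possible, and a bottleneck matching problem tells us its cost. In the two-quality model with MLRP and Moments, the lack of memory can raise regret from logarithmic to almost linear, while the lack of commitment costs only a constant factor in the best equilibrium.

We have not determined whether cheap talk can attain $\rho^*$ when it is of smaller order than $\bar\rho$. By Theorem \ref{thm:monotone}, this would require equilibria whose reviews are not monotone. Continuous quality and competing products are also outside our results.

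\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

D.~Austen-Smith and J.~Banks. Cheap talk and burned money. \emph{Journal of Economic Theory}, 91:1--16, 2000.

K.~Banihashem, M.~Hajiaghayi, S.~Shin, and A.~Slivkins. Bandit social learning: Exploration under myopic behavior. arXiv:2302.07425, 2023.

R.~B\'enabou and N.~Vellodi. (Pro-)social learning and strategic disclosure. \emph{American Economic Journal: Microeconomics}, 17(4):102--125, 2025.

F.~Brandl, W.~Huang, and A.~Jain. On the inefficiency of social learning. arXiv:2602.08812, 2026.

Y.-K.~Che and J.~H\"orner. Recommender systems as mechanisms for social learning. \emph{Quarterly Journal of Economics}, 133:871--925, 2018.

X.~Chen. Herding with multiple states. arXiv:2611.13632, 2026.

D.~Gale. A theorem on flows in networks. \emph{Pacific Journal of Mathematics}, 7:1073--1082, 1957.

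P.~Hall. On representatives of subsets. \emph{Journal of the London Mathematical Society}, 10:26--30, 1935.

M.~Hellman and T.~Cover. Learning with finite memory. \emph{Annals of Mathematical Statistics}, 41:765--782, 1970.

N.~Immorlica, J.~Mao, A.~Slivkins, and Z.~S.~Wu. Incentivizing exploration with selective data disclosure. arXiv:1811.06026, 2018.

E.~Kamenica and M.~Gentzkow. Bayesian persuasion. \emph{American Economic Review}, 101:2590--2615, 2011.

N.~Kartik, S.~Lee, T.~Liu, and D.~Rappoport. Beyond unbounded beliefs: How preferences and information interplay in social learning. \emph{Econometrica}, 92:1033--1062, 2024.

A.~Koh and R.~Li. Balanced social learning. arXiv:2610.25814, 2026.

A.~Kolotilin, R.~Corrao, and A.~Wolitzky. Persuasion and matching: Optimal productive transport. \emph{Journal of Political Economy}, 133, 2025.

I.~Kremer, Y.~Mansour, and M.~Perry. Implementing the ``wisdom of the crowd''. \emph{Journal of Political Economy}, 122:988--1012, 2014.

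Y.~Mansour, A.~Slivkins, and V.~Syrgkanis. Bayesian incentive-compatible bandit exploration. In \emph{Proceedings of the ACM Conference on Economics and Computation}, 565--582, 2015.

A.~McLennan. Consequences of the Condorcet jury theorem for beneficial information aggregation by rational agents. \emph{American Political Science Review}, 92:413--418, 1998.

R.~Radner. Team decision problems. \emph{Annals of Mathematical Statistics}, 33:857--881, 1962.

D.~Rosenberg and N.~Vieille. On the efficiency of social learning. \emph{Econometrica}, 87:2141--2168, 2019.

A.~Smirnov and E.~Starkov. Designing social learning. \emph{European Economic Review}, 178, 2025. arXiv:2405.05744.

L.~Smith and P.~S{\o}rensen. Pathological outcomes of observational learning. \emph{Econometrica}, 68:371--398, 2000.
\par\endgroup

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

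\subsection{Supplementary Lemmas}

For $E\subseteq B\times G$ and $S\subseteq B$, let $N_E(S)=\{j:(i,j)\in E\text{ for some }i\in S\}$. We use the following published result.

\begin{lemma}[Hall, 1935; Gale, 1957]\label{lem:gale}
A cover supported on $E$ exists if and only if $w_1(S)\leq w_1(N_E(S))$ for every $S\subseteq B$.
\end{lemma}

Our lower bounds use a period-by-period form of regret. Given a norm and a review history $h_t$ at which $C_t$ buys, let $\varphi_t(v)$ be the probability that her review deters $C_{t+1}$ when $v_t=v$. For every nonnegative function $X$ of $h_t$, Bayes' rule gives
\begin{equation}\label{eq:change}
\E[w_t(\theta)X]=w_1(\theta)\,\E_\theta[X].
\end{equation}
Since $\beta T=T-1$, equation \eqref{eq:regret} becomes
\begin{equation}\label{eq:flow}
\Reg=\E\sum_{t\leq\tau}\beta^{t-1}g_t,\qquad g_t=w_t(B)+(T-1)\,w_t^{\varphi_t}(G).
\end{equation}

Our upper bounds use \emph{plans}. A plan is a tree with one of the following moves at each node.
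\begin{itemize}
\item A \emph{veto} with test $\varphi$. One consumer buys and says ``stop'' with probability $\varphi(v)$. If she does, purchases end. Otherwise the plan proceeds to the next node.
\item A \emph{report} with test $\psi$ and length $D\geq1$. Here $D$ consumers buy, and the first $D-1$ reviews are uninformative. The last reviewer sends $1$ with probability $\psi(v)$ and $0$ otherwise. The next node depends on her message.
\end{itemize}
Plans are evaluated as if consumers followed them. The \emph{loss vector} of a plan is given by $\ell(i)=T\E_i[1-\beta^\tau]$ and $\ell(j)=T\E_j[\beta^\tau]$, so its regret from initial stakes $w$ is $w\cdot\ell$.

To each node or stop $h$ we attach the vector $w_h(\theta)=w(\theta)\Pp_\theta(h)$, which is proportional to the public stakes there. By common support, $w_h$ is either zero or strictly positive when $w$ is strictly positive. A plan is \emph{obedient} if every node that is reached has odds at least one and every stop that is reached has odds below one. An obedient plan is a norm with regret $w\cdot\ell$.

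Call a test $\psi$ \emph{separating} if $0<F_i(\psi)<F_j(\psi)<1$ for all $i\in B$ and $j\in G$. Under MLRP, $\I\{v>y\}$ is separating for any $y\in\mathcal V$. Under Independence, the map $\varphi\mapsto(F_\theta(\varphi))_\theta$ takes the bounded measurable functions onto $\mathbb R^\Theta$. Perturbing the constant test $1/2$, we obtain $\delta\in(0,1/2)$ such that
\begin{equation}\label{eq:cube}
\text{every vector in }[\tfrac12-\delta,\tfrac12+\delta]^\Theta\text{ equals }(F_\theta(\varphi))_\theta\text{ for some test }\varphi.
\end{equation}
Thus a separating test exists in this case too.

A separating test determines two constants, which depend only on the numbers $F_\theta(\psi)$. The first is
\[
Z_0=2\big/\min_\theta\min\{F_\theta(\psi),1-F_\theta(\psi)\}.
\]
For the second, put $A(w)=\sqrt{w(B)w(G)}$. There is $\eta\in(0,1)$ such that
\begin{equation}\label{eq:affinity}
A(w^\psi)+A(w-w^\psi)\leq(1-\eta)A(w)\quad\text{for all }w\geq0.
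\end{equation}
Indeed, the left side is $A(w)[\sqrt{xy}+\sqrt{(1-x)(1-y)}]$, where $x$ is a weighted average of the $F_i(\psi)$ and $y$ of the $F_j(\psi)$. These range over disjoint compact intervals, and the bracket is below one whenever $x\neq y$.

\begin{lemma}\label{lem:trial}
Let $\psi$ be separating. Let $\varphi$ be a test with $a=\min_iF_i(\varphi)>0$, and put
\[
b=\max_jF_j(\varphi),\qquad r=\frac{1+(T-1)b}{a}.
\]
Let $Z\geq Z_0$ satisfy $2Zr\leq T-1$, and let $w$ have $w(B)=1$ and odds $z\geq1$. Consider the plan that uses the veto $\varphi$ at nodes with odds below $Z$, and the report $\psi$ of length $D$ at all other nodes. Then:
\begin{enumerate}
\item every stop has odds at most $1/2$, and every node after the first has odds at least $1+1/(2r)$;
\item $w\cdot\ell\leq Zr+\dfrac D\eta\min\big\{\sqrt{z/Z},\,2\ln(ez)\big\}$;
\item $T-w\cdot\ell\geq\dfrac T2\,\beta^{\,r+(2D/\eta)\ln(ez)}$.
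\end{enumerate}
\end{lemma}

\begin{proof}
We have $a\geq1/r$ and $b/a\leq r/(T-1)\leq1/(2Z)$. The odds at a stop are therefore at most $Zb/a\leq1/2$. Passing a veto multiplies the odds by at least
\[
\frac{1-b}{1-a}\geq1+a-b\geq1+\frac1{2r}.
\]
A report multiplies them by at least $2/Z_0$, and so leaves them at least $2$. This proves part 1.

Let $\Pp_B=\sum_iw(i)\Pp_i$, so that $\Pp_B(h)=w_h(B)$. Under $\Pp_B$ each veto ends purchases with probability at least $a$. The expected number of vetoes, which is the sum of $w_h(B)$ over veto nodes, is thus at most $1/a$. A veto node contributes at most $w_h(B)(1+(T-1)bZ)\leq Zar\,w_h(B)$ to regret. All veto nodes together contribute at most $Zr$.

Let $n_R$ be the number of reports. A veto node has one successor node, with smaller stakes. By \eqref{eq:affinity}, the sum of $A(w_h)$ over the nodes at which the $n$th report begins is therefore at most $(1-\eta)^{n-1}\sqrt z$. At these nodes $w_h(B)\leq A(w_h)/\sqrt Z$, so
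\[
\Pp_B(n_R\geq n)\leq\sqrt{z/Z}\,(1-\eta)^{n-1}.
\]
Summing gives $\E_B[n_R]\leq\sqrt{z/Z}/\eta$. If we instead bound the first $\lceil\ln z/(2\eta)\rceil$ terms by one, we get $\E_B[n_R]\leq(2/\eta)\ln(ez)$. Reports contribute at most $D\,\E_B[n_R]$ to regret, which proves part 2.

Finally, part 1 and Jensen's inequality give
\[
T-w\cdot\ell=T\sum_{\text{stops }h}\beta^{\tau(h)}\big(w_h(B)-w_h(G)\big)\geq\frac T2\,\E_B[\beta^\tau]\geq\frac T2\,\beta^{\E_B[\tau]}.
\]
Part 3 follows from $\E_B[\tau]\leq1/a+D\,\E_B[n_R]$.
\end{proof}

\begin{lemma}\label{lem:tail}
Under MLRP, $\bar\rho$ is attained by the indicator of a lower interval of $\mathcal V$. For this test, the number $r$ in Lemma \ref{lem:trial} equals $\bar\rho$.
\end{lemma}

\begin{proof}
By \eqref{eq:index}, a test attaining $\bar\rho$ minimizes $\int\varphi\,[(T-1)f_\jj-\bar\rho f_\ii]\,dv$. By MLRP the bracket vanishes at most once and can change sign only from negative to positive. Hence $\varphi$ is almost everywhere the indicator of a lower interval. MLRP implies first-order stochastic dominance, so $F_\theta(\varphi)$ is nonincreasing in $\theta$. Thus $a=F_\ii(\varphi)$ and $b=F_\jj(\varphi)$.
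\end{proof}

The last lemma records the standard benchmark with memory.

\begin{lemma}\label{lem:memory}
Under Independence or MLRP, a planner who privately observes all experiences and publishes only recommendations can obtain regret $O(\ln T)$.
\end{lemma}

\begin{proof}
The planner privately records the outcomes of a separating test and recommends stopping when the odds given this record first fall to $1/T$ or below. A public recommendation to stop then has odds at most $1/T$. Removing such events from the prior leaves odds at least one, so both recommendations are obeyed. The loss on good qualities is at most $T\sum_{\text{stops}}w_h(G)\leq w_1(B)$. Before stopping, $w_h(B)\leq\sqrt T\,A(w_h)$. By \eqref{eq:affinity}, the bad stake surviving $n$ periods is at most $\min\{w_1(B),\sqrt T(1-\eta)^nA(w_1)\}$. The sum over $n$ is $O(\ln T)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

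Steps 1 and 2 prove the lower bound without using Independence. Steps 3 to 5 prove the upper bound, and Step 6 derives the matching condition.

\step{1}{Some set of bad qualities lacks cheap cover.}

By the definition of $\rho^*$, no cover is supported on $E=\{(i,j):\rho_{ij}<\rho^*\}$. Lemma \ref{lem:gale} gives $S\subseteq B$ with $w_1(S)>w_1(N)$, where $N=N_E(S)$. For $w\geq0$ define the shortfall $d(w)=(w(S)-w(N))^+$ and the potential
\[
\Phi(w)=\max_{\lambda\in[0,1]}\big[(2\lambda-\lambda^2)w(S)-2\lambda w(N)\big].
\]
When $w(S)>0$, the maximum is attained at $\lambda=d(w)/w(S)$, and $\Phi(w)=d(w)^2/w(S)\leq d(w)$.

Let $\varphi$ be a test and $q=\max_{i\in S}F_i(\varphi)$. Passing from $w$ to $w-w^\varphi$ lowers $w(S)$ by at most $qw(S)$ and does not raise $w(N)$. Using the same $\lambda$ at both vectors gives
\begin{equation}\label{eq:drop}
\Phi(w-w^\varphi)\geq\Phi(w)-2q\,d(w).
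\end{equation}

\step{2}{Every norm has regret at least $\rho^*\Phi(w_1)/3$.}

Fix a history at which $C_t$ buys. Write $d=d(w_t)$ and $q=\max_{i\in S}F_i(\varphi_t)$. Since $w_t(G)\geq w_t(B)\geq w_t(S)$, we have
\[
w_t(B)\geq d\qquad\text{and}\qquad w_t(G\setminus N)\geq d.
\]
If $j\notin N$, then $\rho_{ij}\geq\rho^*$ for all $i\in S$, and \eqref{eq:index} gives $(T-1)F_j(\varphi_t)\geq(\rho^*q-1)^+$. Therefore
\begin{equation}\label{eq:gt}
g_t\geq d\max\{1,\rho^*q\}.
\end{equation}
Bayes' rule gives $\E[w_{t+1}\I\{t<\tau\}\mid h_t]=w_t-w_t^{\varphi_t}$. Because $\Phi$ is a maximum of linear functions, \eqref{eq:drop} implies
\[
\E[\Phi(w_{t+1})\I\{t<\tau\}\mid h_t]\geq\Phi(w_t)-2qd.
\]
Using $\Phi(w_t)\leq d$, $\rho^*\leq T$ and \eqref{eq:gt}, we obtain
\[
\rho^*\Big(\Phi(w_t)-\beta\,\E[\Phi(w_{t+1})\I\{t<\tau\}\mid h_t]\Big)\leq\frac{\rho^*}{T}\,d+2\rho^*qd\leq3g_t.
\]
Multiply by $\beta^{t-1}\I\{t\leq\tau\}$, take expectations and sum over $t$. The left side telescopes, since $\Phi(w_t)$ is bounded. By \eqref{eq:flow}, $\Reg\geq\rho^*\Phi(w_1)/3$.

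The sets $S$ and $N$ may depend on $T$. However, only finitely many pairs of sets satisfy $w_1(S)>w_1(N)$. Hence $\Phi(w_1)$ is bounded below by a positive number that depends only on $w_1$.

\step{3}{Reviews can sort the prior into the pairs of a cover without deterring a buyer.}

By \eqref{eq:cube}, fix $\psi$ with $F_i(\psi)=\frac12-\delta$ on $B$ and $F_j(\psi)=\frac12+\delta$ on $G$. Let $Z_0$ and $\eta$ be its constants. If $2Z_0\rho^*>T-1$, uninformative reviews have regret $Tw_1(B)\leq4Z_0w_1(B)\rho^*$, which suffices. Assume from now on that $2Z_0\rho^*\leq T-1$.

Take a cover $\pi$ attaining $\rho^*$, and let $e_\theta$ denote the unit vectors. Create a \emph{cell} $k=(i,j)$ with stakes $u^k=\pi_{ij}(e_i+e_j)$ whenever $\pi_{ij}>0$. Create a cell $k=j$ with stakes $u^k=(w_1(j)-\sum_i\pi_{ij})e_j$ whenever this vector is nonzero. Then
\[
\sum_ku^k=w_1,\qquad u^k(G)\geq u^k(B)\quad\text{for every }k.
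\]
There are at most $|\Theta|^2$ cells. Put $\zeta=\delta/|\Theta|^2$, and assign to the cells numbers $\nu_k\in[\frac12-\delta,\frac12+\delta]$ that are at least $2\zeta$ apart. Let $n=\lceil\zeta^{-2}\ln(2T)\rceil$.

Define an auxiliary probability law $Q$ as follows. Draw $\theta$ from $p_1$. Draw a cell $\kappa$ with $Q(\kappa=k\mid\theta)=u^k(\theta)/w_1(\theta)$. Given $(\theta,\kappa)$, draw $m_1,\ldots,m_n$ as independent Bernoulli variables with mean $\nu_\kappa$.

For every history $h$ of length $t-1<n$, the probability $Q(m_t=1\mid\theta,h)$ is a weighted average of the $\nu_k$. By \eqref{eq:cube} there is a test $\varphi_h$ with
\[
F_\theta(\varphi_h)=Q(m_t=1\mid\theta,h)\quad\text{for all }\theta.
\]
In the first phase of our norm, the reviewer at $h$ sends $1$ with probability $\varphi_h(v)$ and $0$ otherwise. Then $(\theta,m_1,\ldots,m_n)$ has the same law as under $Q$. In particular, every history $h$ of length at most $n$ has stakes
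\[
w_h=\sum_kQ(h\mid\kappa=k)\,u^k.
\]
These have odds at least one, so $C_1,\ldots,C_{n+1}$ all buy.

For the analysis, adjoin $\kappa$ to the actual probability space by drawing it from $Q(\cdot\mid\theta,m_1,\ldots,m_n)$ with independent randomness. Let $\hat\kappa$ be a cell whose $\nu_k$ is closest to the average of $m_1,\ldots,m_n$. It is publicly known, and Hoeffding's inequality gives
\begin{equation}\label{eq:error}
\Pp(\hat\kappa\neq\kappa\mid\theta,\kappa)\leq2e^{-2n\zeta^2}\leq T^{-2}.
\end{equation}

\step{4}{If consumers follow the second phase, regret is $O(\rho^*+\ln T)$.}

If $\hat\kappa$ is a single good quality, all later reviews are uninformative and everyone buys. If $\hat\kappa=(i,j)$, use the plan of Lemma \ref{lem:trial} for the model with only the qualities $i$ and $j$. Its parameters are initial odds one, a test attaining $\rho_{ij}\leq\rho^*$, $Z=Z_0$ and $D=1$. The moves are chosen according to the odds in this two-quality model, whatever the true public belief is.

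Suppose that consumers follow these instructions. The first phase costs at most $nw_1(B)$. By Lemma \ref{lem:trial}, the second phase costs at most $\pi_{ij}(Z_0\rho^*+1/\eta)$ on the event $\hat\kappa=\kappa=(i,j)$. It costs nothing on the event $\hat\kappa=\kappa=j$. By \eqref{eq:error}, it costs at most $w_1(\Theta)/T$ on the event $\hat\kappa\neq\kappa$. Total regret is thus at most
\begin{equation}\label{eq:intended}
w_1(B)\big(n+Z_0\rho^*+1/\eta\big)+w_1(\Theta).
\end{equation}

\step{5}{Disobedience adds at most $3w_1(B)$.}

Consumers act on the true public belief and may disobey in the second phase. Complete the norm by making all reviews uninformative after the first disobedience. The histories $h$ at which it occurs are disjoint events.

If the instruction at $h$ is to stop but $w_h(G)\geq w_h(B)$, everyone buys from then on. The continuation loss is $Tw_h(B)$ instead of $Tw_h(G)$, so regret does not increase.

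If the instruction is to buy but $w_h(G)<w_h(B)$, regret increases by at most $Tw_h(G)$. Write $w_h=x_h+y_h$, where $x_h(\theta)=w_1(\theta)\Pp_\theta(h,\,\hat\kappa=\kappa)$. The vector $x_h$ is proportional to the stakes at this node in the two-quality model. By Step 3, $h$ is not the first node of the second phase. Part 1 of Lemma \ref{lem:trial} therefore gives
\[
\Big(1+\frac1{2T}\Big)x_h(B)\leq x_h(G)\leq w_h(G)<x_h(B)+y_h(B).
\]
Hence $x_h(B)<2Ty_h(B)$ and $w_h(G)<(2T+1)y_h(B)$. By \eqref{eq:error}, the numbers $y_h(B)$ sum to at most $T^{-2}w_1(B)$ over these histories. The total increase in regret is at most $T(2T+1)T^{-2}w_1(B)\leq3w_1(B)$. Together with \eqref{eq:intended}, this proves part 1.

\step{6}{Efficiency is equivalent to \eqref{eq:hall}.}

Let $\xi_{ij}=\operatorname{ess\,inf}f_j/f_i$. Every test satisfies $F_j(\varphi)\geq\xi_{ij}F_i(\varphi)$, so $\rho_{ij}\geq(T-1)\xi_{ij}$. The tests $\I\{f_j/f_i<\xi_{ij}+\varepsilon\}$, with $\varepsilon>0$ fixed and arbitrarily small, then show that $\rho_{ij}/T\to\xi_{ij}$.

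If \eqref{eq:hall} holds, Lemma \ref{lem:gale} gives a cover supported on pairs with $\xi_{ij}=0$, and so $\rho^*=o(T)$. If it fails, every cover uses a pair with $\xi_{ij}>0$, and so $\rho^*\asymp T$. Part 2 follows from part 1 and the bound $R(T)\leq Tw_1(B)$. \qed

\subsection{Proofs of Theorem \ref{thm:monotone} and Corollary \ref{cor:rates}}\label{app:monotone}

\step{1}{Under a monotone norm, $Y_t=w_t(G)/w_t(\jj)$ is a supermartingale given $\theta=\ii$.}

Fix a history at which $C_t$ buys. The likelihood ratio of her review $m$ for $\theta$ against $\jj$ is
\[
\Lambda_\theta(m)=\E_\jj\big[f_\theta(v)/f_\jj(v)\,\big|\,m\big].
\]
The preimages of messages are ordered intervals, possibly single points. By MLRP, $\Lambda_j(m(v))$ is nondecreasing in $v$ for every $j\in G$, and $\Lambda_\ii(m(v))$ is nonincreasing. Chebyshev's inequality for oppositely monotone nonnegative functions gives
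\[
\E_\ii[\Lambda_j]=\E_\jj[\Lambda_\ii\Lambda_j]\leq\E_\jj[\Lambda_\ii]\,\E_\jj[\Lambda_j]=1.
\]
The claim follows because $Y_{t+1}=\sum_j\Lambda_j\,w_t(j)/w_t(\jj)$, and $Y_t$ is constant once purchases end.

\step{2}{Every monotone norm has regret at least $w_1(\ii)\bar\rho/(8Y_1)$.}

Let $U_t$ be the event that $Y_1,\ldots,Y_t$ are all below $2Y_1$. The maximal inequality for nonnegative supermartingales gives $\Pp_\ii(\bigcap_tU_t)\geq1/2$. On $U_t\cap\{t\leq\tau\}$ we have
\[
w_t(\jj)\geq\frac{w_t(G)}{2Y_1}\geq\frac{w_t(\ii)}{2Y_1}.
\]
On this event, using $Y_1\geq1$ and $\bar\rho\leq T$,
\[
g_t\geq\frac{w_t(\ii)}{2Y_1}\big(1+(T-1)F_\jj(\varphi_t)\big)
\geq\frac{w_t(\ii)}{2Y_1}\max\{1,\bar\rho F_\ii(\varphi_t)\}
\geq\frac{w_t(\ii)\,\bar\rho}{4Y_1}\big(1-\beta+F_\ii(\varphi_t)\big).
\]
By \eqref{eq:change} and \eqref{eq:flow},
\[
\Reg\geq\frac{w_1(\ii)\,\bar\rho}{4Y_1}\ \E_\ii\sum_{t\leq\tau}\beta^{t-1}\,\I\{U_t\}\big(1-\beta+\I\{\tau=t\}\big).
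\]
On $\bigcap_tU_t$ the sum equals $1-\beta^\tau+\beta^{\tau-1}\geq1$, which proves the claim.

\step{3}{Some monotone norm has regret $O(\bar\rho)$.}

Take $\psi=\I\{v>y\}$ for a fixed $y\in\mathcal V$, and take $\varphi$ from Lemma \ref{lem:tail}. If $2Z_0\bar\rho>T-1$, constant reviews suffice. Otherwise the plan of Lemma \ref{lem:trial} with $Z=Z_0$ and $D=1$ is obedient and has regret $O(\bar\rho)$. It is monotone when ``stop'' is the lower message. This proves Theorem \ref{thm:monotone}. \qed

\paragraph{Proof of Corollary \ref{cor:rates}.}
As in Lemma \ref{lem:tail}, each $\rho_{ij}$ is attained by the indicator of a lower interval. In the gamma case, $F_\theta((0,y])\asymp\min\{y,1\}^\theta$ uniformly in $y>0$. Hence
\[
\rho_{ij}\asymp\inf_{0<y\leq1}\big(y^{-i}+Ty^{j-i}\big)\asymp T^{i/j},
\]
since the first term decreases in $y$, the second increases, and they are equal at $y=T^{-1/j}$.

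In the normal case, put $\Delta_{ij}=(j-i)/\sigma$ and $\varphi=\I\{v\leq i-\sigma y\}$. For $y\geq0$ we have $F_i(\varphi)\asymp e^{-y^2/2}/(1+y)$. It follows that $F_j(\varphi)/F_i(\varphi)\asymp e^{-\Delta_{ij}y^+}$ uniformly in $y$. If $y\geq\sqrt{2\ln T}$, then $1/F_i(\varphi)\geq T$. For smaller $y$, the term $(T-1)F_j(\varphi)/F_i(\varphi)$ is at least a constant times $T\exp(-\Delta_{ij}\sqrt{2\ln T})$. This bounds $\rho_{ij}$ from below. Taking $y=(1-\varepsilon)\sqrt{2\ln T}$, with $\varepsilon>0$ fixed and arbitrarily small, gives the matching upper bound. Thus
\[
\ln(T/\rho_{ij})=(\Delta_{ij}+o(1))\sqrt{2\ln T}.
\]
In both families $\ln T=o(\rho_{ij})$ for every pair. Theorems \ref{thm:main} and \ref{thm:monotone} now give the result. \qed

\paragraph{An example without Independence.}
Let $\Theta=\{L,M,H\}$ with $f_M=(f_L+f_H)/2$ and $L<c<M$. Suppose that $L$ is distinguishable from $H$ and $w_1(H)\geq w_1(L)$, so that \eqref{eq:hall} holds. The likelihood of any review under $M$ is the average of its likelihoods under $L$ and $H$, and so is at least their geometric mean. Hence $w_t(M)^2/(w_t(L)w_t(H))$ never decreases. A purchase requires $w_t(M)+w_t(H)\geq w_t(L)$, so $w_t(M)/w_t(L)$ is bounded below by a positive constant whenever $C_t$ buys. The computation in Step 2 then bounds the regret of every norm below by a constant times $\rho_{LM}\geq(T-1)/2$. Efficient learning is impossible.

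\subsection{Proofs for Section \ref{sec:ct}}

We prove both parts of Theorem \ref{thm:cheap} together. For part 1, let $\mathcal P$ be the class of plans that use only vetoes. For part 2, let $\mathcal P$ consist of the plans that use vetoes and reports of one fixed length $D$, chosen in Step 5. In both classes the tests are unrestricted and obedience is not imposed.

\step{1}{Optimal plans exist.}

For $w\geq0$, let $J(w)$ be the infimum of $w\cdot\ell$ over $\mathcal P$. All loss vectors lie in $[0,T]^\Theta$, so $J$ is nonnegative, continuous, nondecreasing and homogeneous of degree one. The plan that never stops shows that $J(w)\leq Tw(B)$. Conditioning on the first move shows that $J(w)$ is the smaller of
\begin{align}
&\min_\varphi\big\{w(B)+(T-1)w^\varphi(G)+\beta J(w-w^\varphi)\big\},\notag\\
&\min_\psi\big\{T(1-\beta^D)w(B)+\beta^D[J(w^\psi)+J(w-w^\psi)]\big\},\label{eq:report}
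\end{align}
where the second line is omitted in part 1. The minima are attained by compactness.

Select a minimizing move for each $w$, using the same move for positive multiples of $w$. At $w=0$ select the veto $\varphi=0$. By discounting, the plan that applies these selections at every node attains $J(w)$. Its continuation from each node $h$ attains $J(w_h)$.

\step{2}{If the optimal plan is obedient, it is a cheap talk equilibrium.}

Consider the reviewer who applies the test at a node with strictly positive stakes $w$. Her two messages lead to continuation loss vectors $\ell^0$ and $\ell^1$. The vector for ``stop'' is zero on $B$ and $T$ on $G$. Replacing her test while keeping both continuations fixed produces another plan in $\mathcal P$. Her test therefore minimizes
\[
\int\sum_\theta w(\theta)f_\theta(v)\big[\varphi(v)\ell^1(\theta)+(1-\varphi(v))\ell^0(\theta)\big]\,dv.
\]
After changing it on a null set, we may assume that for every $v$ she sends only messages $m$ that minimize $\sum_\theta w(\theta)f_\theta(v)\ell^m(\theta)$. Up to a positive factor, this sum is her expectation of her successors' regret. Her message is thus optimal.

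Unused messages are read as used ones and offer no new deviation. During the first $D-1$ periods of a report all messages are treated alike, so uninformative reviews are optimal.

\step{3}{An optimal veto at odds at least one is obeyed.}

Let $w$ be strictly positive with $w(G)\geq w(B)$, and suppose that the selected move is a veto $\varphi$. If $\varphi=0$ almost everywhere, there is nothing to prove. Otherwise put $w'=w-w^\varphi$. Let $x(\theta)=\E_\theta[\beta^\tau]\leq\beta$ be computed for the selected plan starting at $w'$. By the pointwise optimality in Step 2, ``stop'' is sent only if
\[
\sum_jw(j)f_j(v)(1-x(j))\leq\sum_iw(i)f_i(v)(1-x(i)),
\]
and it is sent whenever the inequality is strict. By MLRP, the ratio of the left side to the right side is strictly increasing in $v$. Hence $\varphi$ is almost everywhere the indicator of a lower interval, and integration over that interval gives
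\begin{equation}\label{eq:veto1}
\sum_jw^\varphi(j)(1-x(j))<\sum_iw^\varphi(i)(1-x(i)).
\end{equation}
If $\varphi=1$ almost everywhere, then $w'=0$ and $x=0$, and \eqref{eq:veto1} contradicts $w(G)\geq w(B)$. So $w'$ is strictly positive.

At $w'$ the continuation is at least as good as never stopping, which means that
\[
\sum_jw'(j)x(j)\leq\sum_iw'(i)x(i).
\]
The ratio $w^\varphi(\theta)/w'(\theta)=F_\theta(\varphi)/(1-F_\theta(\varphi))$ is nonincreasing in $\theta$. The last inequality therefore remains true with $w^\varphi$ in place of $w'$. Adding it to \eqref{eq:veto1} gives $w^\varphi(G)<w^\varphi(B)$, and consequently $w'(G)>w'(B)$. The next consumer follows both messages.

\step{4}{Part 1 holds.}

By Step 3 and induction, the optimal plan with vetoes only is obedient. By Step 2 it is an equilibrium. It is stationary because the selected move depends only on the public belief.

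To bound its regret, take $\varphi$ from Lemma \ref{lem:tail}, with $a=F_\ii(\varphi)$ and $b=F_\jj(\varphi)$. Consider the plan that uses this veto for $n=\lceil a^{-1}\ln(T/\bar\rho)\rceil$ periods and never stops afterwards. Since $1/a\leq\bar\rho$ and $(T-1)b/a\leq\bar\rho$, its losses satisfy
\[
\ell(i)\leq\frac1a+T(1-a)^n\leq2\bar\rho,\qquad
\ell(j)\leq(T-1)bn\leq\bar\rho\ln\frac{eT}{\bar\rho}.
\]
The optimal plan does at least as well, and $w_1(B)\leq w_1(G)$ gives the stated bound. If $\ii$ is distinguishable from $\jj$, then $\bar\rho/T\to0$ by Step 6 of the proof of Theorem \ref{thm:main}. The bound is then $o(T)$.

\step{5}{Under Moments, a suitable length $D=O(\bar\rho)$ makes optimal reports obedient.}

Let $\alpha=s/(1+s)$. H\"older's inequality and Moments give a constant $C_0$ such that
\begin{equation}\label{eq:holder}
F_\theta(\chi)\leq C_0\,F_{\theta'}(\chi)^\alpha\quad\text{for all tests }\chi\text{ and all }\theta,\theta'.
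\end{equation}
Fix a separating test, with constants $Z_0$ and $\eta$, and put $C_1=Z_0+2/\eta$. Choose $\bar z\geq1$ such that
\begin{equation}\label{eq:zbar}
4C_0C_1\,z^{-\alpha}(ez)^{\alpha/2}\ln(ez)<1\quad\text{for all }z>\bar z.
\end{equation}
Set $Z=\max\{Z_0,64\bar z/\eta^2\}$. None of these constants depends on $T$. Now let
\[
D=\lceil8Z\bar\rho\rceil.
\]
If $D>\alpha T/(4C_1)$, then $T$ is at most a constant times $\bar\rho$, and the equilibrium with uninformative reviews proves part 2. We may therefore assume that $D\leq\alpha T/(4C_1)$. In particular, $D\leq T$ and $2Z\bar\rho\leq T-1$. Lemma \ref{lem:trial} then applies to the test of Lemma \ref{lem:tail} with either threshold $Z_0$ or $Z$.

Take strictly positive stakes $w$ with odds $z\geq1$, normalized so that $w(B)=1$. Lemma \ref{lem:trial} with threshold $Z_0$, together with $\beta\geq e^{-2/T}$, gives
\begin{equation}\label{eq:apriori}
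J(w)\leq C_1D\ln(ez),\qquad T-J(w)\geq\frac T2\,\beta^{C_1D\ln(ez)}\geq\frac T2\,(ez)^{-\alpha/2}.
\end{equation}

Suppose, for a contradiction, that the selected move at $w$ is a report and that one of its messages deters the next buyer. Let $\chi$ be the test describing that message. Then $w^\chi(G)<w^\chi(B)\leq1$, so $\min_jF_j(\chi)<1/z$. By \eqref{eq:holder},
\[
q:=\max_\theta F_\theta(\chi)\leq C_0z^{-\alpha}.
\]
Put $\varepsilon=1-\beta^D$, which is at least $D/(2T)$ because $D\leq T$. Monotonicity and homogeneity give $J(w-w^\chi)\geq(1-q)J(w)$. By \eqref{eq:report},
\[
J(w)\geq\varepsilon T+(1-\varepsilon)(1-q)J(w).
\]
This has two consequences:
\begin{equation}\label{eq:two}
J(w)\geq D/2\qquad\text{and}\qquad qJ(w)\geq\varepsilon\,\big(T-J(w)\big).
\end{equation}
Combining the second with \eqref{eq:apriori} yields
\[
C_0C_1D\,z^{-\alpha}\ln(ez)\geq\frac D4\,(ez)^{-\alpha/2}.
\]
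By \eqref{eq:zbar}, it follows that $z\leq\bar z$. But then Lemma \ref{lem:trial} with threshold $Z$ gives
\[
J(w)\leq Z\bar\rho+\frac D\eta\sqrt{\bar z/Z}\leq\frac D8+\frac D8,
\]
which contradicts the first inequality in \eqref{eq:two}.

\step{6}{Part 2 holds.}

By Steps 3 and 5 and induction along the tree, the optimal plan from $w_1$ is obedient. By Step 2 it is a cheap talk equilibrium. By \eqref{eq:apriori}, its regret is at most
\[
w_1(B)\,C_1D\ln\frac{e\,w_1(G)}{w_1(B)}.
\]
Since $D\leq9Z\bar\rho$, this completes the proof of Theorem \ref{thm:cheap}. \qed

\paragraph{Proof of Corollary \ref{cor:commit}.}
If $w_1(\ii)>w_1(G\setminus\{\jj\})$, every cover has $\pi_{\ii\jj}>0$, so $\rho^*\geq\bar\rho$. The lower bound of Theorem \ref{thm:main}, which does not use Independence, gives $R(T)\geq K_1\bar\rho$. The equilibria in part 2 of Theorem \ref{thm:cheap} are norms, and so they satisfy $R(T)\leq\Reg\leq(K/K_1)R(T)$. \qed

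\end{document}
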